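\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb, mathtools, paralist, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\e}{\bs{e}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bl}{\bs{\ell}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\X}{\bs{X}}
\newcommand{\myqed}{\hfill $\blacktriangle$}

\begin{document}

\title{Asymptotic Redundancy of Runlength-Limited Codes Correcting Multiple Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
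\maketitle

\begin{abstract}
We consider binary codes that correct a fixed number $t$ of arbitrary
deletions and whose codewords have all runlengths between $d+1$ and $k+1$,
for fixed $1 \leqslant d < k \leqslant \infty$. Redundancy is measured
relative to the set of all such sequences of length $n$. The sphere-packing
bound $t\log n - \bO(1)$ was known to be tight for $t \leqslant d$, when no
run can be deleted, while the greedy argument gives $2t\log n + \bO(1)$ for
every $t$. It is shown that the optimal redundancy is $t\log n + \bO(1)$ for
all $t \leqslant 2d$, and that for every $t$ it is at most
$c\,t\log n + \bO(\log\log n)$. Here $c$ depends only on $d$, equals the
golden ratio for $d = 1$, and is always smaller than $1 + 2/(d+1)$. The factor
of two between the leading terms of the classical bounds is thereby replaced
by a factor that tends to one as $d$ grows, uniformly in $t$. The proofs are
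non-constructive. Applications are given to codes with prescribed
(non-extremal) weight and number of runs, and to channels that can destroy
only a limited number of runs.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{unlength-limited} (RLL) sequences are a standard input
format for recording channels \cite{immink}, where a loss of synchronization
shows up as deleted or inserted symbols. It is therefore natural to ask how
much redundancy is needed to protect them against $t$ such errors. For
unconstrained sequences of length $n$, Levenshtein \cite{lev66} showed that
the answer lies between $t\log n - \bO(1)$ and $2t\log n + \bO(1)$ bits, and
that the lower bound is tight for $t = 1$. For $t \geqslant 2$, Alon et al.\
\cite{alon} improved the upper bound by a term of order $\log\log n$, and
En~Gad \cite{engad, engad2} recently lowered its leading coefficient to $2t-1$.

Much more is known about errors that only change the lengths of runs. These
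act additively on the vector of runlengths and can be corrected by algebraic
checksums \cite{lev65, roth, bours, dolecek}. If every run has length at
least $d+1$, then all patterns of $t \leqslant d$ deletions are of this kind.
Palun\v{c}i\'c et al.\ \cite{paluncic} based a construction on this
observation, and Kova\v{c}evi\'c and Vukobratovi\'c \cite[Section III-A]{kv}
proved that the optimal redundancy in this range is $t\log n + \bO(1)$. For
$t > d$ their result needs the assumption that the channel never deletes an
entire run. A single deleted run shifts the indices of all later runs, and
the checksums then give no guarantee. To our knowledge, no leading
coefficient below $2t-1$ has been established for RLL codes correcting
$t > d \geqslant 1$ arbitrary deletions.

In Section~\ref{sec:main} we treat the channel without this assumption. We
show that $t\log n + \bO(1)$ remains the optimal redundancy up to $t = 2d$.
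We then show that, for every $d \geqslant 1$ and \emph{every} fixed $t$, the
leading coefficient exceeds $t$ by a factor smaller than $1 + 2/(d+1)$, and
never by more than the golden ratio. Section~\ref{sec:applications} contains
two applications:
\begin{inparaenum}
\item[1)] the same bounds for the constant-weight, constant-number-of-runs
sequences enumerated in \cite{kv}, with parameters in the interior of the
admissible region, and
\item[2)] a bound for channels that destroy at most a given number of runs,
which is valid also for unconstrained inputs.
\end{inparaenum}

Several of our tools are borrowed. Power-sum checksums go back to Varshamov
\cite{varshamov} and were applied to runlengths in \cite{roth, dolecek}.
Discarding sequences with long periodic stretches is a common step in coding
for synchronization errors, see, e.g., \cite{chee, engad}. Our rule for
selecting codewords adapts the random partitions of metric spaces from
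\cite{ckr, mendel} and the correlated sampling used in \cite{korw}, and it is
analyzed by a fractional-power union bound in the manner of Gallager
\cite{gallager}. The contribution of this paper is a way of combining these
tools so that the checksums keep working when runs are deleted. It rests on
Lemmas \ref{lem:local} and~\ref{lem:noise}.

\subsection*{Notation}

Runs are always maximal. If $\x \in \{0,1\}^n$ has $r$ runs, of lengths
$\ell_1, \ldots, \ell_r$, we write
$\bl(\x) = (\ell_1, \ldots, \ell_r, 0, \ldots, 0) \in \Z^n$. The Manhattan norm
is denoted by $\|\bv\| = \sum_i |v_i|$. Logarithms are to the base $2$, and
$H(\cdot)$ is the binary entropy function. Asymptotic statements refer to
$n \to \infty$. Implied constants may depend on the parameters that are
declared fixed, but not on individual sequences or sets of sequences.

\section{Asymptotics of Deletion-Correcting RLL Codes}
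\label{sec:main}

Fix $0 \leqslant d < k \leqslant \infty$ and put $L = \{d+1, \ldots, k+1\}$.
As in \cite{kv}, $\bs{S}_L(n)$ is the set of binary sequences of length $n$
with all runlengths in $L$, and $S_L(n)$ is its cardinality. It is well known
that $S_L(n) = \Theta(\lambda^{-n})$, where $\lambda \in (0,1)$ solves
$\sum_{\ell \in L} \lambda^\ell = 1$ \cite{immink}. Let $D_L(n;t)$ be the
largest size of a code in $\bs{S}_L(n)$ correcting $t$ deletions. Such a code
also corrects any combination of $t$ insertions and deletions \cite{lev66}.
The optimal redundancy is
\begin{equation}
 R_L(n;t) = \log S_L(n) - \log D_L(n;t) .
\end{equation}

\subsection{Bounds on the Redundancy}

For an integer $u \geqslant 2$, let $\mu_u$ be the positive solution of
\begin{equation}
\label{eq:mu}
 1 + \mu + \cdots + \mu^u = u ,
\end{equation}
and put $c_u = \mu_u + 2/u$. Clearly $0 < \mu_u < 1$, and \eqref{eq:mu} gives
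\begin{equation}
\label{eq:mu2}
 1 - \mu_u = \frac{1 - \mu_u^{u+1}}{u} .
\end{equation}
Consequently,
\begin{equation}
\label{eq:c}
 1 + \frac{1}{u} < c_u < 1 + \frac{2}{u} .
\end{equation}

\begin{theorem}
\label{thm:main}
Fix $t \geqslant 1$ and $1 \leqslant d < k \leqslant \infty$, and let
$L = \{d+1, \ldots, k+1\}$. As $n \to \infty$,
\begin{align}
\label{eq:lower}
 R_L(n;t) &\geqslant t \log n - \bO(1) , \\
\label{eq:upper1}
 R_L(n;t) &\leqslant \max\{t,\, 2t - 2d\} \log n + \bO(1) , \\
\label{eq:upper2}
 R_L(n;t) &\leqslant c_{d+1}\, t \log n + \bO(\log\log n) .
\end{align}
In particular, $D_L(n;t) = \Theta\big(S_L(n)/n^t\big)$ for all $t \leqslant 2d$.
\end{theorem}

The bound \eqref{eq:lower} follows from the packing argument of \cite{kv}.
The new statements are \eqref{eq:upper1} for $t > d$ and \eqref{eq:upper2}.
The proof occupies the rest of this section.

\begin{example}
The first values of the constant in \eqref{eq:upper2} are
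\begin{equation*}
\begin{array}{c|cccc}
 d & 1 & 2 & 3 & 4 \\ \hline
 c_{d+1} & \frac{1+\sqrt{5}}{2} \approx 1.618 & 1.477 & 1.388 & 1.327
\end{array}
\end{equation*}
For the constraint $(d,k) = (2,10)$ of the compact disc, the optimal
redundancy is $t\log n + \bO(1)$ for up to four deletions, and its leading
coefficient is below $1.478\,t$ for every $t$.
\myqed
\end{example}

\subsection{Runlengths of Confusable Sequences}
\label{sec:confusable}

With the applications in mind, we work in a more general setting. Fix
positive integers $t$, $J$ and $m$, and let $\X \subseteq \{0,1\}^n$ be any
set of sequences whose runs all have length at least $m$. A run is
\emph{destroyed} if all its symbols are deleted. Distinct $\x, \y \in \X$ are
\emph{confusable} if the same sequence $\z$ can be obtained from each of them
by at most $t$ deletions that destroy at most $J$ runs. A set without
confusable pairs is a \emph{$(t,J)$-code}. Thus $(t,t)$-codes are the ordinary
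$t$-deletion-correcting codes.

A deletion lowers the number of runs by $0$, $1$ or $2$. Split $\X$ according
to the first symbol and the number of runs modulo $2t+1$, and keep the
largest part. At the cost of a factor $4t+2$, we may therefore assume that
$\X$ is \emph{homogeneous}: all its members start with the same symbol, and
confusable members have the same number of runs. The map $\x \mapsto \bl(\x)$
is then injective on $\X$.

Let $\x, \y \in \X$ be confusable, with runlengths $\ell_1, \ldots, \ell_r$ and
$\ell'_1, \ldots, \ell'_r$, and fix deletion patterns that turn them into $\z$.
To avoid boundary cases, attach a new run of length one to each end of $\x$
and of $\y$, with indices $0$ and $r+1$. Attach the same two symbols to $\z$;
they are never deleted. Number the runs of the extended $\z$ by
$h = 0, \ldots, q-1$. Let $i_h$ be the index of the run of $\x$ that supplies
the first symbol of run $h$ of $\z$, and put $i_q = r+2$. Then $i_0 = 0$ and,
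since runs alternate, we can write
\begin{equation}
 i_{h+1} - i_h = 2a_h + 1 , \qquad a_h \in \{0, 1, \ldots\} .
\end{equation}
The $a_h$ runs $i_h+1, i_h+3, \ldots, i_h + 2a_h - 1$ are destroyed, and we call
them \emph{skipped}. Run $h$ of $\z$ is formed from the runs
$i_h, i_h+2, \ldots, i_h+2a_h$, whose total length we denote by $M_h$. Define
$i'_h$, $a'_h$, $M'_h$ in the same way for $\y$, and put
$\delta_h = M'_h - M_h$. We call
\begin{equation}
 j = \sum_h a_h = \sum_h a'_h = \frac{r + 2 - q}{2}
\end{equation}
the \emph{order} of the pair. In each of the two sequences the skipped runs
use up at least $mj$ deletions, and the remaining deletions shorten $M_h$
and $M'_h$ to a common value. Hence
\begin{equation}
\label{eq:delta}
 0 \leqslant j \leqslant \min\{J, t/m\} , \qquad
 \sum_h |\delta_h| \leqslant 2(t - mj) .
\end{equation}

\begin{lemma}
\label{lem:shapes}
Let $\X$ be homogeneous. For every $\x \in \X$ and every $j$ as in
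\eqref{eq:delta} there is a set $Y_j(\x) \subset \Z^n$ of size $\bO(n^{2j})$
with the following property. If $\x, \y$ is a confusable pair of order $j$,
then $\|\bl(\y) - \bv\| \leqslant 2(t - mj)$ for some $\bv \in Y_j(\x)$.
One can take $Y_0(\x) = \{\bl(\x)\}$.
\end{lemma}
\begin{IEEEproof}
Form $\bv$ from $(\ell'_0, \ldots, \ell'_{r+1})$ by subtracting $\delta_h$ from
the entry $i'_h$, for each $h$. By \eqref{eq:delta}, this moves the vector by
at most $2(t-mj)$. We count the possible $\bv$.

There are at most $(n+2)^j$ choices for $(a_h)$, and each of them determines
$(M_h)$. For each skipped run of $\y$, from left to right, record the value of
$h$ to which it belongs, its length, and the length of the run after it. The
two lengths are at most $t$ and $M_h + 2t$, respectively. Each of the $j$
records therefore has at most $t \sum_h (M_h + 2t) = \bO(n)$ possible values.
The records determine $(a'_h)$ and all entries of $\bv$ other than those
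indexed by the $i'_h$. These are determined as well, because
$v_{i'_h} + v_{i'_h+2} + \cdots + v_{i'_h + 2a'_h} = M_h$. This gives
$\bO(n^{2j})$ vectors. Finally, drop the entries $0$ and $r+1$ and append
zeros.
\end{IEEEproof}
\vspace{2mm}

Pairs of order $0$ satisfy $\|\bl(\x) - \bl(\y)\| \leqslant 2t$, which is what
the checksum constructions rely on. For $j \geqslant 1$ this can fail, even
when the destroyed runs are close to each other.

\begin{example}
Let $m = t = 2$. Deleting the second run of a sequence with runlengths
$(2,2,2,3,2,4)$, or the fifth run of one with runlengths $(4,3,2,2,2,2)$,
gives runlengths $(4,3,2,4)$. The two input vectors are at distance $6 > 2t$.
If the two deleted runs are far apart, the distance can be of order $n$.
\myqed
\end{example}

The next lemma restores the inequality for vectors that are known to be
close \emph{locally}. Call $\x$ \emph{$K$-aperiodic} if there are no
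$s \in \{1, \ldots, 2t\}$ and $i \geqslant 1$ with $i + s + K - 1 \leqslant r$ and
\begin{equation}
\label{eq:periodic}
 (\ell_i, \ldots, \ell_{i+K-1}) = (\ell_{i+s}, \ldots, \ell_{i+s+K-1}) .
\end{equation}
Given a number $W$, a \emph{window} is a set of at most $W$ consecutive indices.

\begin{lemma}
\label{lem:local}
Let $u, K \in \N$ and $W = (4t+1)(2u+1)K$. Let $\x, \y$ be a confusable pair of
order $j$ in a homogeneous set. Suppose that $\x$ is $K$-aperiodic and that the
restriction of $\bl(\x) - \bl(\y)$ to every window has norm at most $2u$. Then
\begin{equation}
 \|\bl(\x) - \bl(\y)\| \leqslant 2\big(t + (u - m)j\big) .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Call $h$ \emph{displaced} if $i_h \neq i'_h$ or $a_h + a'_h > 0$. If $h$ is not
displaced, then $\ell'_{i_h} - \ell_{i_h} = \delta_h$. By \eqref{eq:delta}, such
indices contribute at most $2(t-mj)$ to the norm.

Let $B = \{h_1, \ldots, h_2\}$ be a maximal interval of displaced values. By
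maximality, $i_{h_1} = i'_{h_1}$ and $i_{h_2+1} = i'_{h_2+1}$, so
$\sum_{h \in B} a_h = \sum_{h \in B} a'_h$. This sum is positive because $h_1$
is displaced. Hence there are at most $j$ such intervals. The indices not yet
accounted for form the sets $I_B = \{i_{h_1}, \ldots, i_{h_2+1} - 1\}$. It
suffices to show that each $I_B$ is a window, for then it contributes at
most $2u$.

Call $h$ \emph{regular} if $a_h = a'_h = \delta_h = 0$. At most
$2j + 2(t-mj) \leqslant 2t$ values are irregular. Suppose that $B$ contains
$(2u+1)K$ consecutive regular values. Along them $i_h$ and $i'_h$ increase in
steps of one, and $\ell_{i_h} = \ell'_{i'_h}$. The difference $i'_h - i_h$ is a
non-zero constant of absolute value at most $2j \leqslant 2t$. Neither index
is $0$ or $r+1$, since for a regular $h$ this would force $i_h = i'_h$. The
indices $i'_h$ in question form a window, so $\ell'_{i'_h} \neq \ell_{i'_h}$ for
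at most $2u$ of them. Thus $\ell_{i_h} = \ell_{i'_h}$ for $K$ consecutive values
of $h$, contrary to aperiodicity.

It follows that $|B| < (2t+1)(2u+1)K$, and therefore
$|I_B| \leqslant |B| + 2j \leqslant W$.
\end{IEEEproof}

\subsection{Random Checksums}
\label{sec:checksums}

Fix $T \in \N$, let $n > T$, and take a prime $p$ with $2n < p \leqslant 4n$.
Choose distinct non-zero elements $\gamma_1, \ldots, \gamma_n \in \mathbb{F}_p$
uniformly at random. For $\bl(\x) = (\ell_1, \ldots, \ell_n)$ define
\begin{equation}
 \varphi(\x) = \Big( \sum_{i=1}^n \ell_i \gamma_i^s \Big)_{s = 1, \ldots, T}
 \in \mathbb{F}_p^T .
\end{equation}
Because the $\gamma_i$ are random, this checksum also separates a distant
pair of sequences with high probability.

\begin{lemma}
\label{lem:checksum}
Let $\x, \y \in \{0,1\}^n$ be distinct and start with the same symbol.
\begin{itemize}
\item[\textnormal{(a)}] If $\|\bl(\x) - \bl(\y)\| \leqslant 2T$, then always
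$\varphi(\x) \neq \varphi(\y)$.
\item[\textnormal{(b)}] In any case,
$\Pr[\varphi(\x) = \varphi(\y)] \leqslant T!\, n^{-T}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Put $\bv = \bl(\x) - \bl(\y)$. Then $\bv \neq \bs{0}$, $\sum_i v_i = 0$, and
$|v_i| < p$. The checksums agree exactly when
\begin{equation}
\label{eq:system}
 \sum_i v_i \gamma_i^s = 0 , \qquad s = 1, \ldots, T .
\end{equation}

(a) The positive and negative parts of $\bv$ define two disjoint non-empty
multisets of $\gamma_i$'s, of the same size at most $T$. If \eqref{eq:system}
held, Newton's identities (valid as $p > T$) would show that they are the
roots of the same monic polynomial, which is impossible.

(b) If $\bv$ has at most $T$ non-zero entries, \eqref{eq:system} is excluded by
the Vandermonde determinant. Otherwise pick a set $I$ of $T$ indices with
$v_i \neq 0$ and condition on $(\gamma_i)_{i \notin I}$. At least
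$(p-n)^T \geqslant n^T$ equally likely values of $(\gamma_i)_{i \in I}$ remain.
At each of them the Jacobian of \eqref{eq:system} equals
\begin{equation}
 T! \prod_{i \in I} v_i \prod_{i, i' \in I,\; i < i'} (\gamma_{i'} - \gamma_i) \neq 0 .
\end{equation}
So those that solve \eqref{eq:system} are isolated solutions over the
algebraic closure of $\mathbb{F}_p$. By B\'ezout's inequality
\cite[Example 12.3.1]{fulton}, the number of isolated solutions of a polynomial
system is at most the product of the degrees, which here is $T!$.
\end{IEEEproof}
\vspace{2mm}

Let $\Gamma$ be the random graph on $\X$ in which $\x$ and $\y$ are adjacent if
they are confusable and $\varphi(\x) = \varphi(\y)$. The members of an
independent set of $\Gamma$ that have a given checksum form a $(t,J)$-code.
Hence an independent set of size $N$ contains a code of size at least
$N/(4n)^T$. We shall find independent sets by means of the following lemma.

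\begin{lemma}
\label{lem:selection}
Suppose that each vertex $x$ of a finite graph is assigned a set $A(x)$ of
measure one in some measure space. Let $V(x)$ be the measure of the union
$U(x)$ of $A(x)$ and the sets $A(y)$ of all neighbors $y$ of $x$. Then there is
a set of at least $\sum_x 1/V(x)$ vertices in which all adjacent $x, y$ satisfy
$A(x) \cap A(y) \neq \emptyset$.
\end{lemma}
\begin{IEEEproof}
Draw an infinite sequence of independent uniform points from
$\bigcup_x A(x)$. Keep $x$ if the first point that falls in $U(x)$ lies in
$A(x)$. This has probability $1/V(x)$. Suppose that adjacent vertices $x, y$
are both kept. The first point in $U(x)$ lies in $A(x) \subseteq U(y)$, and the
first point in $U(y)$ lies in $A(y) \subseteq U(x)$. So these are the same
point, and it belongs to $A(x) \cap A(y)$.
\end{IEEEproof}
\vspace{2mm}

For pairwise disjoint sets $A(x)$ this is the Caro--Wei bound (see \cite{as}):
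there is an independent set of size at least $\sum_x 1/(1 + \deg x)$. This
special case is enough for \eqref{eq:upper1}.

\begin{proposition}
\label{prop:small}
Fix $t, d \geqslant 1$. Every set $\X \subseteq \{0,1\}^n$ of sequences with all
runlengths at least $d+1$ contains a $t$-deletion-correcting code of size
$\Omega\big(|\X|\, n^{-\max\{t,\, 2t-2d\}}\big)$.
\end{proposition}
\begin{IEEEproof}
Take $m = d+1$ and $J = T = t$, and assume that $\X$ is homogeneous. By Lemmas
\ref{lem:shapes} and \ref{lem:checksum}(a), no pair of order $0$ is an edge of
$\Gamma$. For $j \geqslant 1$, Lemma~\ref{lem:shapes} shows that $\x$ belongs to
\begin{equation}
 \bO\big(n^{2j} \cdot n^{2(t - mj)}\big) = \bO\big(n^{2t - 2dj}\big)
\end{equation}
confusable pairs of order $j$. By Lemma~\ref{lem:checksum}(b), the expected
degree of $\x$ in $\Gamma$ is $\bO(n^{t-2d})$. The Caro--Wei bound and Jensen's
inequality give, for some choice of the $\gamma_i$, an independent set of size
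at least $|\X|/\big(1 + \bO(n^{t-2d})\big)$. Now take its largest checksum class.
\end{IEEEproof}

\subsection{A Distribution on Sparse Vectors}

When $t$ is much larger than $d$, the degrees in $\Gamma$ are too large for this
argument to be useful. Instead, we shall group the sequences into clusters
around random centers $\bc \in \Z^n$, in such a way that $\bl(\x) - \bc$ is
sparse. Inside a cluster, Lemma~\ref{lem:local} will rule out all edges of
$\Gamma$. A sequence then has to be discarded only on account of \emph{other}
clusters, and few clusters meet its neighborhood if their shape is
insensitive to small translations. The next lemma provides such a shape.

Given $u$ and $W$, call $\e \in \Z^n$ \emph{light} if its restriction to every
window has norm at most $u$.

\begin{lemma}
\label{lem:noise}
Fix $u \geqslant 2$ and let $\mu = \mu_u$. For all integers $n, W \geqslant 2$
there is a probability distribution $f$ on $\Z^n$, supported on light vectors,
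such that for every integer $g \geqslant 0$,
\begin{equation}
\label{eq:noise}
 \sum_{\e \in \Z^n} \bigg( \sum_{\|\bD\| \leqslant g}
 f(\e + \bD)^{\frac{1}{1-\mu}} \bigg)^{\!1-\mu}
 \leqslant n^{g/u}\, W^{\bO(1)} .
\end{equation}
Here $\bD$ ranges over $\Z^n$, and the implied constant depends only on $u$
and $g$.
\end{lemma}
\begin{IEEEproof}
\emph{1) The distribution.}
Regard a finite integer string $\bv$ as a list of $\|\bv\|$ \emph{units},
ordered by position, with $|v_i|$ units at position $i$. The \emph{rank} of a
unit is the number of units that precede it in the list and lie at distance
less than $W$ from it. Give a unit of rank $s$ the energy $\mu^{u-s}/u$, which
increases with $s$. Let $E(\bv)$ be the total energy, and put
\begin{equation}
 F(\bv) = n^{-E(\bv)} (4W)^{-\|\bv\|} .
\end{equation}
Both quantities are unchanged by translating $\bv$ or padding it with zeros.
Removing units cannot raise the ranks of the others, so
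\begin{equation}
\label{eq:submult}
 E(\bv + \bv') \geqslant E(\bv) + E(\bv') , \quad
 F(\bv + \bv') \leqslant F(\bv) F(\bv')
\end{equation}
whenever $v_i v'_i \geqslant 0$ for all $i$.

Let $P$ be the probability distribution on $\Z^n$ proportional to $F$. It
exists because $F(\e) \leqslant 4^{-\|\e\|}$. Say that $\e$ \emph{contains} $\bv$
if $\e = \bv + \bv'$ with $v_i v'_i \geqslant 0$ for all $i$. Summing
\eqref{eq:submult} over $\bv'$ gives
\begin{equation}
\label{eq:contain}
 P(\e \text{ contains } \bv) \leqslant F(\bv) .
\end{equation}
A vector that is not light contains some $\bv$ consisting of $u+1$ units in
one window. There are at most $n(2W)^{u+1}$ such $\bv$. Their units have ranks
$0, \ldots, u$, so $E(\bv) = 1$ by \eqref{eq:mu}. Hence the vectors that are not
light have probability at most $2^{-u-1}$. Let $f$ be $P$ conditioned on the
light vectors. Then $f \leqslant 2P$.

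\emph{2) The effect of one unit.}
We claim that
\begin{equation}
\label{eq:step}
 \mu E(\bv) \leqslant E(\bv') + \frac{\mu^{u+1}}{u}
 \qquad \text{if } \|\bv - \bv'\| = 1 .
\end{equation}
If $\bv$ has fewer units than $\bv'$, this follows from \eqref{eq:submult}.
Otherwise $\bv$ arises from $\bv'$ by adding one unit, of rank $s$ say. The $s$
units counted in this rank keep their own ranks, which are at least
$0, 1, \ldots, s-1$. Their total energy $E_0$ therefore satisfies
\begin{equation}
 (1-\mu) E_0 \geqslant \frac{\mu^{u-s+1} - \mu^{u+1}}{u} .
\end{equation}
The rank of any other unit of $\bv'$ grows by at most one, so its energy grows
by a factor of at most $1/\mu$. Thus
\begin{equation}
 \mu E(\bv) \leqslant \big(E(\bv') - E_0\big) + \mu E_0 + \frac{\mu^{u-s+1}}{u} ,
\end{equation}
and \eqref{eq:step} follows.

By \eqref{eq:mu2}, we can rewrite \eqref{eq:step} as
$1 - E(\bv') \leqslant 1/u + \mu(1 - E(\bv))$. Putting
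$\psi(\bv) = \max\{0, 1 - E(\bv)\}$, we get
$\psi(\bv') \leqslant 1/u + \mu\psi(\bv)$. Iterating along a shortest path, and
using $\mu < 1$, gives
\begin{equation}
\label{eq:psi}
 \psi(\bv') - \mu \psi(\bv) \leqslant \frac{\|\bv' - \bv\|}{u}
\end{equation}
for all distinct strings $\bv, \bv'$ of the same length.

\emph{3) Types.}
The terms of \eqref{eq:noise} with $\bD = \bs{0}$ contribute at most $1$, as the
function $\xi \mapsto \xi^{1-\mu}$ is subadditive. Consider a pair $(\e, \bD)$
with $1 \leqslant \|\bD\| \leqslant g$ and $\e + \bD$ light. The indices at
distance less than $W$ from the support of $\bD$ form maximal intervals
$I_1, \ldots, I_b$, where $b \leqslant g$, each of length at most $2gW$. Let
$\bv_l$ and $\bv'_l$ be the restrictions of $\e$ and of $\e + \bD$ to $I_l$,
viewed as strings. Call the list $(\bv_l, \bv'_l)_{l \leqslant b}$ the
\emph{type} of the pair. We have
\begin{equation}
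\label{eq:type}
 \bv_l \neq \bv'_l , \quad
 \sum_l \|\bv'_l - \bv_l\| \leqslant g , \quad
 \|\bv'_l\| \leqslant 2gu .
\end{equation}
All these strings have bounded norm, so there are $W^{\bO(1)}$ types.

The energy of the units at position $i$ depends only on the entries at
positions $i-W+1, \ldots, i$. If these positions miss the support of $\bD$, this
energy is unaffected by adding $\bD$. If they meet it, then those of them that
belong to $\{1, \ldots, n\}$ lie in a single $I_l$. It follows that
$E(\e + \bD) - E(\e) = \sum_l \big(E(\bv'_l) - E(\bv_l)\big)$, and hence
\begin{equation}
\label{eq:ratio}
 f(\e + \bD) \leqslant 2 P(\e) \prod_l \frac{F(\bv'_l)}{F(\bv_l)} .
\end{equation}

\emph{4) The contribution of one type.}
By subadditivity again, it suffices to prove \eqref{eq:noise} with the inner sum
restricted to one type. Let $Q(\e)$ be the number of $b$-tuples of disjoint
intervals on which $\e$ equals $\bv_1, \ldots, \bv_b$, respectively. Given the
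type, $\bD$ is determined by $I_1, \ldots, I_b$, so the inner sum has at most
$Q(\e)$ terms. By \eqref{eq:ratio}, the type contributes at most
\begin{equation}
\label{eq:contribution}
 2\, \E_P\big[Q^{1-\mu}\big] \prod_l \frac{F(\bv'_l)}{F(\bv_l)} .
\end{equation}
From \eqref{eq:submult} and \eqref{eq:contain} we obtain
\begin{equation}
 \E_P[Q] \leqslant \prod_l nF(\bv_l) , \quad
 P(Q > 0) \leqslant \prod_l \min\{1, nF(\bv_l)\} .
\end{equation}
The second inequality is a union bound over the positions of only those
$\bv_l$ for which $nF(\bv_l) < 1$. H\"older's inequality now gives
\begin{align}
\nonumber
 \E_P\big[Q^{1-\mu}\big]
 &\leqslant P(Q > 0)^{\mu}\, \E_P[Q]^{1-\mu} \\
 &\leqslant \prod_l \frac{nF(\bv_l)}{\max\{1, nF(\bv_l)\}^{\mu}} .
\end{align}
Therefore \eqref{eq:contribution} is at most
\begin{equation}
 2 \prod_l \frac{nF(\bv'_l)}{\max\{1, nF(\bv_l)\}^{\mu}}
 \leqslant W^{\bO(1)} \prod_l n^{\psi(\bv'_l) - \mu\psi(\bv_l)} .
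\end{equation}
By \eqref{eq:psi} and \eqref{eq:type}, the last product is at most $n^{g/u}$.
\end{IEEEproof}

\subsection{An Arbitrary Number of Deletions}

We can now prove the general existence result. In the case $u = m$, which is
the one needed for \eqref{eq:upper2}, the bound does not depend on $J$.

\begin{theorem}
\label{thm:general}
Fix positive integers $t, J, m$ and an integer $u \geqslant \max\{m, 2\}$, and put
\begin{equation}
 T = t + (u - m) J .
\end{equation}
Let $K = \bO(\log n)$. Every set $\X \subseteq \{0,1\}^n$ of $K$-aperiodic
sequences with all runlengths at least $m$ contains a $(t,J)$-code of size at
least
\begin{equation}
 \frac{|\X|}{n^{c_u T} (\log n)^{\bO(1)}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume that $\X$ is homogeneous, and let $\Gamma$ be the graph from
Section~\ref{sec:checksums} for this value of $T$. Take $W$ from
Lemma~\ref{lem:local}, so that $W = \bO(\log n)$, and take $f$ and $\mu$ from
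Lemma~\ref{lem:noise}. In $\Z^n \times (0,\infty)$, with the product of the
counting and Lebesgue measures, the sets
\begin{equation}
 A(\x) = \big\{ (\bc, \tau) : \tau < f(\bl(\x) - \bc) \big\}
\end{equation}
have measure one.

Suppose that $\x, \y$ are confusable and that $A(\x) \cap A(\y) \neq \emptyset$.
Then $\bl(\x) - \bc$ and $\bl(\y) - \bc$ are both light for some $\bc$, so
$\bl(\x) - \bl(\y)$ has norm at most $2u$ on every window. Lemma~\ref{lem:local}
gives $\|\bl(\x) - \bl(\y)\| \leqslant 2T$, and by Lemma~\ref{lem:checksum}(a) the
two sequences are not adjacent in $\Gamma$. Hence Lemma~\ref{lem:selection}
yields an \emph{independent} set of $\Gamma$ of size at least
$\sum_{\x} 1/V(\x)$.

We next bound the mean of $V(\x)$ over the choice of the checksum. Put
$g_j = 2(t - mj)$. For $\bv \in Y_j(\x)$, let $\mathcal{N}(j,\bv)$ be the set of
neighbors $\y$ of $\x$ in $\Gamma$ with $\|\bl(\y) - \bv\| \leqslant g_j$. By
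Lemma~\ref{lem:shapes}, these sets cover all the neighbors of $\x$. The union
of the sets $A(\y)$ over $\y \in \mathcal{N}(j,\bv)$ has measure
\begin{align}
\nonumber
 &\sum_{\bc} \max_{\y \in \mathcal{N}(j,\bv)} f(\bl(\y) - \bc) \\
\label{eq:union}
 &\qquad \leqslant \sum_{\bc} \bigg( \sum_{\y \in \mathcal{N}(j,\bv)}
 f(\bl(\y) - \bc)^{\frac{1}{1-\mu}} \bigg)^{\!1-\mu} ,
\end{align}
where an empty maximum is $0$. Each $\y$ is a neighbor of $\x$ with probability
at most $T!\, n^{-T}$, and distinct $\y$ give distinct vectors
$\bD = \bl(\y) - \bv$. By the concavity of $\xi \mapsto \xi^{1-\mu}$, and by
Lemma~\ref{lem:noise} with $\e = \bv - \bc$, the mean of \eqref{eq:union} is at
most
\begin{equation}
 \big(T!\, n^{-T}\big)^{1-\mu}\, n^{g_j/u}\, W^{\bO(1)} .
\end{equation}
There are $\bO(n^{2j})$ choices of $\bv$, and for $j \leqslant J$,
\begin{equation}
 2j + \frac{g_j}{u} = \frac{2\big(t + (u-m)j\big)}{u} \leqslant \frac{2T}{u} .
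\end{equation}
Summing over $j$ and $\bv$, and recalling that $2/u - (1-\mu) = c_u - 1 > 0$,
we find that
\begin{equation}
 \E[V(\x)] \leqslant n^{(c_u - 1)T} (\log n)^{\bO(1)} ,
\end{equation}
uniformly in $\x$. By Jensen's inequality, for some choice of the checksum the
independent set has size at least
$|\X|\, n^{-(c_u-1)T} (\log n)^{-\bO(1)}$. Its largest checksum class is the
required code.
\end{IEEEproof}

\subsection{Typical RLL Sequences}

It remains to check that aperiodicity is a typical property and to recall the
packing argument of \cite{kv}.

\begin{lemma}
\label{lem:typical}
Fix $t, J \geqslant 1$ and $0 \leqslant d < k \leqslant \infty$.
\begin{itemize}
\item[\textnormal{(a)}] For $K = \lceil 2\log n / \log \lambda^{-1} \rceil$, all
but a fraction $\bO(1/n)$ of the sequences in $\bs{S}_L(n)$ are $K$-aperiodic.
\item[\textnormal{(b)}] Every $(t,J)$-code in $\bs{S}_L(n)$ has size
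$\bO\big(S_L(n)/n^t\big)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) If \eqref{eq:periodic} holds, then $\ell_{i+s}, \ldots, \ell_{i+s+K-1}$ can be
recovered, one after another, from $i$, $s$ and the other runlengths. The
other runlengths belong to $L$ and sum to at most $n - K$. So the number of
sequences that are not $K$-aperiodic is at most
\begin{equation}
 2tn \sum_{n' \leqslant n-K} S_L(n') = \bO\big(n \lambda^K S_L(n)\big) .
\end{equation}

(b) Call a run \emph{long} if its length exceeds $d+1$, and choose
$\eta \in (0, 1/2)$ with $2H(\eta) < \log\lambda^{-1}$. A sequence in
$\bs{S}_L(n)$ is determined by its first symbol and the sets of positions where
its long runs begin and end. Hence at most $2 \cdot 2^{2H(\eta)n}$ sequences have
fewer than $\eta n$ long runs, and this is an exponentially small fraction of
$S_L(n)$. From any other sequence we obtain $\Omega(n^t)$ distinct members of
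$\bs{S}_L(n-t)$ by shortening $t$ long runs by one symbol each. No run is
destroyed, so these sets are disjoint for distinct codewords. The claim
follows since $S_L(n-t) = \bO(S_L(n))$.
\end{IEEEproof}
\vspace{2mm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The bound \eqref{eq:lower} is Lemma~\ref{lem:typical}(b) with $J = t$, and
\eqref{eq:upper1} is Proposition~\ref{prop:small} with $\X = \bs{S}_L(n)$. For
\eqref{eq:upper2}, apply Theorem~\ref{thm:general} with $u = m = d+1$ and $J = t$
to the $K$-aperiodic sequences from Lemma~\ref{lem:typical}(a).
\end{IEEEproof}

\begin{remark}
For $t > 2d$, Theorem~\ref{thm:main} does not determine the leading coefficient
of $R_L(n;t)$. It confines it to the interval from $t$ to
$\min\{2t - 2d,\, c_{d+1} t\}$. Whether the coefficient always equals $t$, and
whether the bounds can be met with efficient encoding and decoding, are
questions that we leave open.
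\myqed
\end{remark}

\section{Applications}
\label{sec:applications}

Proposition~\ref{prop:small} and Theorem~\ref{thm:general} make few assumptions
on the set $\X$, and the latter has a free parameter $u$. We give one
application of each of these features.

\subsection{Codes with Prescribed Weight and Number of Runs}

Let $\bs{S}_L(n, \omega n, \rho n)$ be the set of sequences in $\bs{S}_L(n)$ that
have Hamming weight $\lfloor \omega n \rfloor$ and $\lfloor \rho n \rfloor$ runs.
The pair $(\omega, \rho)$, with $\rho > 0$, is in the interior of the admissible
region if the mean runlengths $2\omega/\rho$ and $2(1-\omega)/\rho$ both lie
strictly between $d+1$ and $k+1$. In that case \cite[Theorem 1]{kv} states that
this set has size $\Theta(2^{n\sigma}/n)$, where
\begin{equation}
\label{eq:sigma}
 2^{-\sigma} = \alpha^{1-\omega} \beta^{\omega}
 \Big( \sum_{\ell \in L} \alpha^\ell \sum_{\ell \in L} \beta^\ell \Big)^{\!-\rho/2} ,
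\end{equation}
and $\alpha, \beta > 0$ are such that the distributions on $L$ proportional to
$\alpha^\ell$ and $\beta^\ell$ have means $2(1-\omega)/\rho$ and $2\omega/\rho$,
respectively.

\begin{corollary}
Fix $t \geqslant 1$, $1 \leqslant d < k \leqslant \infty$, and $(\omega, \rho)$ in
the interior of the admissible region. Then \eqref{eq:lower}--\eqref{eq:upper2}
also hold for the optimal redundancy of $t$-deletion-correcting codes in
$\X = \bs{S}_L(n, \omega n, \rho n)$, measured relative to $|\X|$.
\end{corollary}
\begin{IEEEproof}
Generate a random sequence with $r = \lfloor \rho n \rfloor$ runs as follows. The
first symbol is uniform, and the lengths of the runs of zeros and of ones are
drawn independently from the two distributions above. By \eqref{eq:sigma}, every
possible outcome of length $n + \bO(1)$ and weight $\lfloor \omega n \rfloor$ has
probability $\Theta(2^{-n\sigma})$. Thus $\X$ has probability $\Theta(1/n)$, and
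an event of probability $\epsilon$ contains a fraction $\bO(n\epsilon)$ of $\X$.

The random sequence fails to be $K$-aperiodic with probability at most
$2tn\theta^K$, where $\theta < 1$ is the largest probability of a single
runlength. For a suitable $K = \bO(\log n)$, almost all members of $\X$ are
therefore $K$-aperiodic. The two upper bounds now follow from
Proposition~\ref{prop:small} and Theorem~\ref{thm:general}.

By the Chernoff bound, all but an exponentially small fraction of the members
of $\X$ have $\Omega(n)$ long runs of zeros. Shortening $t$ of these runs gives
$\Omega(n^t)$ distinct RLL sequences of length $n-t$ with the same weight and
number of runs. The set of all RLL sequences with these parameters has
probability $\bO(1/n)$. Indeed, given the first symbol, the numbers of zeros
and of ones are independent sums of $\Theta(n)$ i.i.d.\ non-degenerate integer
variables, and each takes any given value with probability $\bO(n^{-1/2})$.
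This set therefore has size $\bO(|\X|)$, and the lower bound follows as in
Lemma~\ref{lem:typical}(b).
\end{IEEEproof}

\subsection{Nearly Run-Preserving Channels}

For the channel that destroys no runs, the optimal redundancy is
$t\log n + \bO(1)$ for all $t$, with or without a runlength constraint
\cite{kv}. The next theorem shows that the leading coefficient changes by a
factor close to one when a small fraction of the deletions may destroy runs.
Let $R_L(n;t,J)$ be the optimal redundancy of a $(t,J)$-code in $\bs{S}_L(n)$.

\begin{theorem}
Fix $1 \leqslant J \leqslant t$ and $0 \leqslant d < k \leqslant \infty$. As
$n \to \infty$, we have $R_L(n;t,J) \geqslant t\log n - \bO(1)$ and
\begin{equation}
 R_L(n;t,J) \leqslant \big(\sqrt{t} + \sqrt{2J}\big)^2 \log n + \bO(\log\log n) .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:typical}(b). For the upper bound, use
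Lemma~\ref{lem:typical}(a) and Theorem~\ref{thm:general} with $m = 1$ and
$u = \lceil \sqrt{2t/J} \rceil \geqslant 2$. By \eqref{eq:c},
\begin{align}
\nonumber
 c_u T &\leqslant \Big(1 + \frac{2}{u}\Big) \big(t + (u-1)J\big) \\
 &\leqslant t + \frac{2t}{u} + (u+1) J
 \leqslant t + 2\sqrt{2tJ} + 2J ,
\end{align}
which is the stated coefficient.
\end{IEEEproof}

\begin{example}[Unconstrained case]
For $L = \N$, the theorem gives the coefficient $(1 + \bO(\sqrt{J/t}))\,t$.
Taking $u = 2$ in Theorem~\ref{thm:general} gives instead
$\frac{1+\sqrt{5}}{2}(t + J)$, which is below $2t$ as soon as
$J < (\sqrt{5} - 2)\,t$. For $J = t$, that is, for arbitrary deletions from
unconstrained sequences, our bounds do not improve on \cite{engad}.
\myqed
\end{example}

\end{document}
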